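\documentclass[a4paper,11pt]{article}

\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathcal D}
\newcommand{\Lyap}{\mathcal L}
\newcommand{\R}{\mathcal R}
\newcommand{\M}{\mathcal M}
\newcommand{\DXD}{D^\top XD}
\newcommand{\TCI}{\mathcal T_{\mathrm{CI}}}
\newcommand{\TIBR}{\mathcal T_{\mathrm{IBR}}}
\newcommand{\tr}{\operatorname{tr}}

\title{Normalized Policy Evaluation in Linear-Quadratic\\
Stochastic Differential Games: A Short Proof of\\
Local Rates at Small Stability Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

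\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Handwerker, G\"unther, Th\"ommes, Varga and Hohmann on policy iteration with coupled improvement (CI-PI) and iterated best response (IBR).
The theorem concerns Nash equilibria with a small mean-square stability margin $\kappa$.
It assumes bounded data and gains, uniformly positive definite state weights, a uniformly simple critical eigenvalue, and noise channels that are uniformly independent along the critical mode.
It states that the derivative of CI-PI is $O(\kappa)$ and that the derivative of IBR is within $O(\kappa)$ of a block Jacobi matrix formed from the noise channels.
We normalize the value matrices before differentiating them.
The normalized values of all players nearly agree, and each is stationary in its owner's gain.
One estimate then shows that each is nearly stationary in all gains, which yields both rates.
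The proof needs neither the closed-form derivatives of the two schemes nor any cancellation of terms of order $1/\kappa$.
\end{abstract}

\noindent\textbf{Keywords:}
Stochastic differential game; Policy iteration; Feedback Nash equilibrium; Multiplicative noise; Bordered Lyapunov equation

\section{Introduction}

In a stochastic differential game, several players steer one noisy system, and each of them minimizes a cost of its own \cite{basar_olsder_1998}.
For linear dynamics and quadratic costs on an infinite horizon, the linear feedback Nash equilibria are described by coupled stochastic Riccati equations \cite{ZhuZhang2013}.
These equations are usually solved by iteration.

Iterated best response (IBR) lets every player optimize against the previous gains of its opponents \cite{basar_1987}.
Policy iteration performs one improvement step in place of this optimization, and its player-wise variants for games with control-dependent noise are analyzed in \cite{seqPI}.
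Policy iteration with coupled improvement (CI-PI), proposed by Handwerker et al.\ \cite{cipi}, obtains all new gains from one block linear system.
Wang et al.\ \cite{wang_2026} study the same coupled step for jump-diffusion games and give a verifiable condition for its contraction.

The main result of \cite{cipi}, its Theorem~1, compares CI-PI and IBR at equilibria with a small stability margin $\kappa$.
Under uniform bounds and nondegeneracy conditions (Assumption~\ref{ass:main} below), the derivative of CI-PI is $O(\kappa)$, while that of IBR is within $O(\kappa)$ of a matrix determined by the noise channels and the slowest mode of the closed loop.
The proof in \cite{cipi} is the only one we know of.
It computes both derivatives in closed form and splits the inverse Lyapunov operator into a pole of order $1/\kappa$ and a bounded part.
It then inserts this splitting into the stationarity conditions, the cross terms between the players and the derivatives of the values, and it verifies twice that the pole cancels.

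In this paper, we remove the pole before differentiating.
We divide each value matrix by a linear measure of its size, which varies with the gains.
Neither scheme is affected, since each stationarity condition is only multiplied by a positive number.
After this normalization, the differentiated evaluation equations of all players have the same right-hand side up to $O(\kappa)$.
When a single player deviates, the right-hand side of that player is zero by the Nash property.
Hence all of them are $O(\kappa)$.
Our contributions, both under Assumption~\ref{ass:main}, are:
\begin{enumerate}
\item A proof that the normalized values have derivatives of order $\kappa$. It rests on one estimate and uses no formula for the derivative of the Lyapunov operator (Proposition~\ref{prop:normalized}).
\item A derivation of \cite[Thm.~1]{cipi} from this fact, at full strength and without any lemma of \cite{cipi} (Theorem~\ref{thm:rates}).
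\end{enumerate}

Several ingredients are known.
The alignment of the scaled values at the equilibrium itself is due to \cite{cipi}, see Remark~\ref{rem:comparison}.
Regularizing a nearly singular equation by one extra unknown and one normalization is the bordering technique of Keller \cite{keller_1977}, and a similar device underlies average-cost policy evaluation \cite{howard_1960}.
Normalized value matrices are used in \cite{jia_2025} to bound the optimal stabilizing rate of a single controller.
Our last step is the standard linearization of Newton-type and Jacobi iterations \cite{ortega_rheinboldt_1970}.

\medskip
\noindent\textbf{Notation:}
The space $\mathbb S^n$ of symmetric matrices carries the inner product $\langle X,Y\rangle=\tr(XY)$, and $\mathbb S^n_+$ is its positive semidefinite cone.
We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for operator norms induced by Euclidean or Frobenius norms.
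The symbol $\D$ stands for the Fr\'echet derivative.
An $m\times m$ matrix is identified with the map that multiplies $m\times n$ matrices by it from the left.
A linear map $\M$ on gain profiles splits, by players, into its block-diagonal part $\M_{\mathrm d}$ and the rest $\M_{\mathrm o}$, where $\|\M_{\mathrm d}\|\le\|\M\|$.

\section{Problem Formulation}\label{sec:problem}

This section recalls the setting and the terminology of \cite{cipi}.

\subsection{Game and Iteration Schemes}

The players $i\in\mathcal I:=\{1,\dots,N\}$ apply the controls $u_i=-K_ix\in\mathbb R^{m_i}$ to the system
\[
dx=(Ax+Bu)\,dt+(Cx+Du)\,dW,\qquad x(0)=x_0\in\mathbb R^n,
\]
where $W$ is a scalar Brownian motion, $B=[B_1\ \cdots\ B_N]$ and $D=[D_1\ \cdots\ D_N]$.
Stacking the gains gives the profile $K\in\mathbb R^{m\times n}$ with $m=\sum_im_i$ and $u=-Kx$, and $K_{-i}$ collects the gains other than $K_i$.
Player $i$ minimizes
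\[
J_i(K;x_0)=\mathbb E\int_0^\infty x^\top S_i(K)x\,dt,
\qquad
S_i(K):=Q_i+\sum_{j\in\mathcal I}K_j^\top R_{ij}K_j,
\]
with $Q_i\succ0$, $R_{ii}\succ0$ and $R_{ij}\succeq0$.

Let $\mathcal K$ be the set of profiles for which $\mathbb E\|x(t)\|^2\to0$ from every $x_0$, and let
\[
\Lyap_K(Z):=(A-BK)^\top Z+Z(A-BK)+(C-DK)^\top Z(C-DK),\qquad Z\in\mathbb S^n.
\]
We use the following textbook facts \cite[Secs.~1.4, 1.5]{Damm2004}.
A profile $K$ lies in $\mathcal K$ if and only if all eigenvalues of $\Lyap_K$ have negative real part.
In this case, $\mathbb E\int_0^\infty x^\top Zx\,dt=-x_0^\top\Lyap_K^{-1}(Z)x_0$, so that $-\Lyap_K^{-1}$ maps $\mathbb S^n_+\setminus\{0\}$ into itself.
Thus $\mathcal K$ is open, and $J_i(K;x_0)=x_0^\top P_i(K)x_0$ on $\mathcal K$, where the value $P_i(K)\succ0$ solves
\begin{equation}\label{eq:eval}
\Lyap_K\bigl(P_i(K)\bigr)+S_i(K)=0 .
\end{equation}
By Cramer's rule, $P_i$ is smooth on $\mathcal K$.

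\begin{definition}[Best response and equilibrium]\label{def:nash}
Let $K\in\mathcal K$.
The gain $K_i$ is a best response to $K_{-i}$ if $P_i(K)\preceq P_i(\widetilde K_i,K_{-i})$ whenever $(\widetilde K_i,K_{-i})\in\mathcal K$.
If this holds for every player, $K$ is an equilibrium.
\end{definition}

For $K\in\mathcal K$, define $H(K)\in\mathbb R^{m\times m}$ and $b(K)\in\mathbb R^{m\times n}$ by the blocks
\begin{equation}\label{eq:Hb}
H_{ij}(K):=\delta_{ij}R_{ii}+D_i^\top P_i(K)D_j,
\qquad
b_i(K):=B_i^\top P_i(K)+D_i^\top P_i(K)C,
\end{equation}
where the term $\delta_{ij}R_{ii}$ is present only for $i=j$.
CI-PI iterates the map
\[
\TCI(K):=H(K)^{-1}b(K).
\]
IBR iterates the map $\TIBR$ whose $i$-th block at $K$ is the best response to $K_{-i}$.
We will show that both maps are well defined near the equilibria under study.
The substitute step that \cite{cipi} takes at a singular $H(K)$ therefore plays no role.

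\subsection{Stability Margin and Critical Mode}

Fix an equilibrium $K^\star$ and put $\Lyap:=\Lyap_{K^\star}$.
Its margin is $\kappa:=-\max\operatorname{Re}\operatorname{spec}(\Lyap)>0$.
There are $X,Y\in\mathbb S^n_+\setminus\{0\}$ with
\[
\Lyap(X)=-\kappa X,\qquad \Lyap^*(Y)=-\kappa Y,
\]
where $\Lyap^*$ is the adjoint \cite[Thm.~3.2.3]{Damm2004}.
If $-\kappa$ is algebraically simple, they can be scaled so that $\|X\|_F=\langle Y,X\rangle=1$, and $X$ is called the critical mode.
We then set
\[
\R(Z):=\Lyap^{-1}\bigl(Z-\langle Y,Z\rangle X\bigr).
\]
The map $\R$ inverts $\Lyap$ on the $\Lyap$-invariant hyperplane $Y^\perp\subset\mathbb S^n$.

\begin{assumption}[Uniform bounds]\label{ass:main}
For given $\beta,q,r,\omega>0$, the following conditions hold.
\begin{enumerate}
\item[(a)] The matrices $A,B,C,D,Q_i,R_{ij}$ have Frobenius norm at most $\beta$, and $Q_i\succeq qI$.
\item[(b)] The eigenvalue $-\kappa$ is algebraically simple, $\|K^\star\|\le r$ and $\|\R\|\le r$.
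\item[(c)] $\DXD\succeq\omega I$.
\end{enumerate}
\end{assumption}

These are the hypotheses of \cite[Thm.~1]{cipi}, with (a) spelling out the bounds on the system and cost matrices used there.
We do not need the further hypothesis $\|Y\|_F\le r$ of \cite{cipi}.
From now on, $O(s)$ stands for a term whose norm is at most $s$ times a constant that depends only on $\beta,q,r,\omega$.
The dimensions cause no further dependence, since (a) and (c) imply $N\le m\le n\le(\beta/q)^2$.

\begin{definition}[Limit coupling {\cite[Def.~3]{cipi}}]\label{def:JX}
The limit coupling is the block Jacobi matrix $\mathcal J_X:=-(\DXD)_{\mathrm d}^{-1}(\DXD)_{\mathrm o}$.
\end{definition}

\begin{problem}\label{prob:main}
Under Assumption~\ref{ass:main}, show that $\D\TIBR(K^\star)=\mathcal J_X+O(\kappa)$ and $\D\TCI(K^\star)=O(\kappa)$ for small $\kappa$, without estimating any quantity that grows as $\kappa\to0$.
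\end{problem}

\section{Normalized Policy Evaluation}\label{sec:normalized}

This section prepares the solution of Problem~\ref{prob:main}.
Section~\ref{sec:br} records the classical optimality conditions of a single player.
Section~\ref{sec:values} introduces the normalized values and contains the main argument.

\subsection{Best-Response Conditions}\label{sec:br}

The following lemma is the usual completion of squares, cf.\ \cite{kleinman_1969,seqPI}.
It does not involve the margin, and we prove it to keep the paper self-contained.

\begin{lemma}[Best response]\label{lem:br}
Let $K\in\mathcal K$.
Then $K_i$ is a best response to $K_{-i}$ if and only if the $i$-th block $G_i$ of $H(K)K-b(K)$ vanishes.
In this case, it is the only best response, and the partial derivative $\D_{K_i}P_i(K)$ is zero.
\end{lemma}

\begin{proof}
Let $\widetilde K=(K_i+\Delta,K_{-i})\in\mathcal K$ and $H_{ii}:=H_{ii}(K)\succ0$.
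Using \eqref{eq:eval} and expanding in $\Delta$ gives
\[
-\Lyap_{\widetilde K}\bigl(P_i(\widetilde K)-P_i(K)\bigr)
=S_i(\widetilde K)+\Lyap_{\widetilde K}\bigl(P_i(K)\bigr)
=\Delta^\top G_i+G_i^\top\Delta+\Delta^\top H_{ii}\Delta .
\]
If $G_i=0$, then $P_i(\widetilde K)-P_i(K)\in\mathbb S^n_+\setminus\{0\}$ for $\Delta\ne0$, so $K_i$ is the only best response.
If $G_i\ne0$, take $\Delta=-\varepsilon H_{ii}^{-1}G_i$ with a small $\varepsilon>0$.
The right-hand side becomes $-(2\varepsilon-\varepsilon^2)G_i^\top H_{ii}^{-1}G_i$, so $P_i(K)-P_i(\widetilde K)\in\mathbb S^n_+\setminus\{0\}$, and $K_i$ is not a best response.
Finally, a best response minimizes $x_0^\top P_i(\cdot,K_{-i})x_0$ on an open set for every $x_0$, which gives $\D_{K_i}P_i(K)=0$.
\end{proof}

\subsection{Normalized Values}\label{sec:values}

We keep $X$ and $Y$ fixed and define, for every $K\in\mathcal K$, the scale and the normalized value of player $i$ by
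\[
\tau_i(K):=\frac1{\langle Y,P_i(K)\rangle}>0,
\qquad
V_i(K):=\tau_i(K)P_i(K).
\]
Both are smooth on $\mathcal K$, and \eqref{eq:eval} turns into
\begin{equation}\label{eq:normalized}
\Lyap_K\bigl(V_i(K)\bigr)+\tau_i(K)S_i(K)=0,
\qquad
\langle Y,V_i(K)\rangle=1 .
\end{equation}
Below, an omitted argument $K$ means evaluation at $K^\star$.
Unlike \eqref{eq:eval}, the linear system \eqref{eq:normalized} for the pair $(\tau_i,V_i)$ stays well conditioned as $\kappa\to0$.

\begin{lemma}[Bordered Lyapunov equation]\label{lem:bordered}
Let Assumption~\ref{ass:main} hold.
If $\tau\in\mathbb R$ and $E\in Y^\perp$ satisfy $\Lyap(E)+\tau S_i=Z$, then $\tau$ and $E$ are $O(\|Z\|_F)$.
\end{lemma}

\begin{proof}
Since $\Lyap(E)\in Y^\perp$, we have $\tau\langle Y,S_i\rangle=\langle Y,Z\rangle$.
From $Y\succeq0$ and $S_i\succeq qI$ we get $\langle Y,S_i\rangle\ge q\tr Y\ge q\|Y\|_F$, so $|\tau|\le\|Z\|_F/q$.
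The bound on $E=\R(Z-\tau S_i)$ follows from $\|\R\|\le r$ and $S_i=O(1)$.
\end{proof}

We apply Lemma~\ref{lem:bordered} once to \eqref{eq:normalized} and once to its derivative.

\begin{proposition}[Normalized values at small margin]\label{prop:normalized}
Under Assumption~\ref{ass:main}, for every $i\in\mathcal I$, the four quantities
\[
\tau_i(K^\star),\qquad V_i(K^\star)-X,\qquad \D\tau_i(K^\star),\qquad \D V_i(K^\star)
\]
are $O(\kappa)$.
\end{proposition}

\begin{proof}
(Values)
By \eqref{eq:normalized}, $V_i-X\in Y^\perp$ and $\Lyap(V_i-X)+\tau_iS_i=\kappa X$.
Lemma~\ref{lem:bordered} gives the first two bounds.

(Derivatives)
By linearity, it suffices to treat a direction of unit norm in which only the gain of one player $j$ changes.
Let a dot denote the derivative at $K^\star$ in this direction.
Then $\dot\Lyap$ and $\dot S_i$ are $O(1)$, because $\Lyap_K$ and $S_i(K)$ are quadratic in $K$ with bounded coefficients and $\|K^\star\|\le r$.
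Differentiating \eqref{eq:normalized} and using the first step gives $\dot V_i\in Y^\perp$ and
\begin{equation}\label{eq:key}
\Lyap(\dot V_i)+\dot\tau_iS_i
=-\dot\Lyap(V_i)-\tau_i\dot S_i
=-\dot\Lyap(X)+O(\kappa),
\qquad i\in\mathcal I .
\end{equation}
For $i=j$, the left-hand side is zero, since $\dot P_j=0$ by Lemma~\ref{lem:br}.
Hence $\dot\Lyap(X)=O(\kappa)$.
This term does not depend on $i$, so the right-hand side of \eqref{eq:key} is $O(\kappa)$ for every player.
Lemma~\ref{lem:bordered} gives the last two bounds.
\end{proof}

\section{Local Rates at Small Margin}\label{sec:rates}

By Proposition~\ref{prop:normalized}, every pair $(\tau_i(K),V_i(K))$ agrees with the constant pair $(0,X)$ to first order at $K^\star$, up to $O(\kappa)$.
For this constant pair, the stationarity conditions form a fixed linear system with the matrix $\DXD$.
CI-PI solves such a system in one step, and IBR is its block Jacobi iteration.
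The following theorem makes this precise and solves Problem~\ref{prob:main}.

\begin{theorem}[Local rates {\cite[Thm.~1]{cipi}}]\label{thm:rates}
There are $\bar\kappa,c>0$, depending only on $\beta,q,r,\omega$, with the following property.
If an equilibrium $K^\star$ satisfies Assumption~\ref{ass:main} and $\kappa\le\bar\kappa$, then $\TIBR$ and $\TCI$ are well defined and smooth near $K^\star$, both fix $K^\star$, and
\begin{enumerate}
\item[(i)] $\|\D\TIBR(K^\star)-\mathcal J_X\|\le c\,\kappa$;
\item[(ii)] $\|\D\TCI(K^\star)\|\le c\,\kappa$. In particular, if $c\,\kappa<1$, CI-PI converges to $K^\star$ from all nearby profiles, with an asymptotic linear rate of at most $c\,\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
(Normalized residual)
Multiplying block row $i$ of \eqref{eq:Hb} by $\tau_i(K)$ gives
\[
\widehat H_{ij}(K)=\delta_{ij}\tau_i(K)R_{ii}+D_i^\top V_i(K)D_j,
\qquad
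\widehat b_i(K)=B_i^\top V_i(K)+D_i^\top V_i(K)C .
\]
By Proposition~\ref{prop:normalized}, the derivatives of $\widehat H$ and $\widehat b$ at $K^\star$ are $O(\kappa)$, and $\|\widehat H-\DXD\|\le f\kappa$ with a constant $f=f(\beta,q,r,\omega)>0$.
Let $\kappa\le\bar\kappa:=\omega/(2f)$.
Since $\DXD\succeq\omega I$ and $(\DXD)_{\mathrm d}\succeq\omega I$, both $\widehat H$ and $\widehat H_{\mathrm d}$ have inverses of norm at most $2/\omega$.

Let $\Phi(K):=\widehat H(K)K-\widehat b(K)$ and $\M:=\D\Phi(K^\star)$.
Lemma~\ref{lem:br} gives $\Phi(K^\star)=0$, and the product rule gives
\begin{equation}\label{eq:M}
\M=\widehat H+O(\kappa)=\DXD+O(\kappa),
\qquad
\M_{\mathrm d}=\widehat H_{\mathrm d}.
\end{equation}
The last identity holds because block row $i$ of $\widehat H(K)$ and $\widehat b(K)$ depends on $K$ only through $P_i(K)$, and $\D_{K_i}P_i(K^\star)=0$.

(Statement (i))
Since $\M_{\mathrm d}$ is invertible, the implicit function theorem solves $\Phi_i(\widetilde K_i,K_{-i})=0$ near $K^\star$, within the open set $\mathcal K$, for $\widetilde K_i$ as a smooth function of $K_{-i}$.
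By Lemma~\ref{lem:br}, this solution is the unique best response.
Thus $\TIBR$ is smooth near its fixed point $K^\star$, with $\D\TIBR(K^\star)=-\M_{\mathrm d}^{-1}\M_{\mathrm o}$.
By Definition~\ref{def:JX}, $\mathcal J_X=O(1)$ and $(\DXD)_{\mathrm o}+(\DXD)_{\mathrm d}\mathcal J_X=0$.
Hence \eqref{eq:M} gives
\[
\D\TIBR(K^\star)-\mathcal J_X
=-\widehat H_{\mathrm d}^{-1}\bigl(\M_{\mathrm o}+\M_{\mathrm d}\mathcal J_X\bigr)=O(\kappa).
\]

(Statement (ii))
Near $K^\star$, the matrix $\widehat H(K)$, and with it $H(K)$, is invertible.
The scales cancel in $\widehat H(K)^{-1}\widehat b(K)$, so $\TCI(K)=K-\widehat H(K)^{-1}\Phi(K)$.
Since $\Phi(K^\star)=0$, this smooth map fixes $K^\star$, and \eqref{eq:M} gives
\[
\D\TCI(K^\star)=\widehat H^{-1}\bigl(\widehat H-\M\bigr)=O(\kappa).
\]
For every $\theta\in(c\,\kappa,1)$, differentiability yields $\|\TCI(K)-K^\star\|_F\le\theta\|K-K^\star\|_F$ on a small ball around $K^\star$ in $\mathcal K$.
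This proves the convergence claim.
\end{proof}

\begin{remark}[Relation to the original proof]\label{rem:comparison}
At the equilibrium, $\tau_i=\kappa/\langle Y,S_i\rangle$.
The first step of Proposition~\ref{prop:normalized} is therefore the alignment found in \cite[Lemma~2, Rem.~3]{cipi}.
Likewise, $\widehat H(K^\star)$ is the scaled matrix of \cite[(30)]{cipi}, and $\bar\kappa=\omega/(2f)$ is the threshold chosen there.
The bound $\dot\Lyap(X)=O(\kappa)$ carries the same information as \cite[(33)]{cipi}, where it is computed from the stationarity conditions.

The new point is that the scale varies with $K$.
The derivative of $P_i$ may be of order $1/\kappa$, and the proof of \cite[Lemma~3]{cipi} follows this singular part through explicit formulas until it cancels.
The normalization absorbs that part, and the comparison of the cases $i=j$ and $i\ne j$ in \eqref{eq:key} replaces the computation.
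The pole expansion of $\Lyap^{-1}$, the cross terms $M_{ij}$ of \cite{cipi} with their bounds, and the closed forms of \cite[Props.~3, 4]{cipi} are then not needed.
\end{remark}

\begin{remark}[Rate of IBR]
The convergence of IBR for two players and its possible divergence for three or more, at sufficiently small margin, are deduced in \cite[Cor.~1]{cipi} from statement (i) and the spectrum of $\mathcal J_X$.
That deduction applies unchanged, and we do not repeat it.
\end{remark}

\section{Conclusion}

This paper gave a short proof of the small-margin theorem of \cite{cipi} under its original hypotheses.
Normalizing the values turns policy evaluation into a uniformly well-conditioned linear system.
In this system, the stationarity of each player's value in its own gain carries over to the normalized values of all other players, up to an error of the order of the margin.
The normalized stationarity residual thus has the derivative $\DXD+O(\kappa)$, and the local rates of CI-PI and IBR follow from it.

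\end{document}
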